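\documentclass[12pt,reqno]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\HS}{\mathbb H}
\newcommand{\G}{\mathcal G}
\newcommand{\A}{\mathcal A}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\size}{\operatorname{size}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[Optimal DN neural operators]{Neural operators of bounded depth and optimal rank for the Dirichlet-to-Neumann map}
\author{Claude}
\date{Autonomous unpublished manuscript}

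\begin{abstract}
Kow, Aspri, Francini and Wang introduced a neural operator for the map from a conductivity to its Dirichlet-to-Neumann map (DN map). They bounded its complexity in dimensions two and three, under a smallness condition on the conductivity. We prove sharp bounds for the same architecture, in every dimension $d\ge2$, for conductivities bounded in $H^s$ with $s>d/2$, and without smallness. Accuracy $\eps$ is reached with six channels, a depth independent of $\eps$, spectral rank $O(\eps^{-d/(2s)})$ and $O(\log^{d-1}\eps^{-1})$ boundary modes. Conversely, for any continuous activation and any weights, the product of depth, width and spectral rank must be at least of order $\eps^{-d/(2s)}$, and the order of the number of boundary modes cannot be lowered. The least number of nonzero parameters is also $\eps^{-d/(2s)}$, up to one logarithmic factor.
\end{abstract}

\maketitle
\tableofcontents

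\section{Introduction}

Iterative and Bayesian methods for Calder\'on's problem evaluate the DN map $\Lambda_\gamma$ at many conductivities $\gamma$, and each evaluation requires a family of elliptic solves. It is therefore attractive to replace $\gamma\mapsto\Lambda_\gamma$ by a neural operator \cite{KLL}, that is, by a network whose layers combine pointwise nonlinearities with integral operators of finite rank.

Universal approximation theorems do not say how large such a network has to be. For general Lipschitz or $C^k$ operators the size can be exponential in a power of the inverse accuracy \cite{LS}. Kow, Aspri, Francini and Wang \cite{KAFW} showed that algebraic size suffices for the DN map of conductivities close to a constant. In this paper we remove that restriction and find the exact algebraic rate.

\subsection{Related works}

The closest result is the Quantitative Approximation Theorem of \cite[Section~3]{KAFW}. It concerns conductivities on a ball in $\R^d$, $d=2,3$, which equal one near the boundary and are bounded in $H^s$ with $s>2+d/2$. The potential $\gamma^{-1/2}\Delta\gamma^{1/2}$ is assumed so small that the Picard iteration for the associated Schr\"odinger equation contracts. Following \cite{FTO}, each iteration step is then turned into a pair of layers. No lower bounds are given there. Qualitative approximation of the Calder\'on maps by DeepONets was proved earlier in \cite{CMV}. Neural operators for the inverse map are studied in \cite{dHKLN,STW}, and for DN maps on varying domains in \cite{LYZ}.

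Unrolling a linearly convergent iteration is also the usual approach to other elliptic problems. We mention \cite{KLM} for Darcy flow, \cite{MS1,MS2} for coefficient-to-solution maps, and \cite{NS} for periodic homogenization, where the iteration is the Fourier scheme of Moulinec and Suquet \cite{MSu}. It is well known from this literature that a relaxed (Richardson) iteration converges at any finite contrast. The depth of the resulting networks grows as $\eps\to0$. Another approach uses holomorphic dependence on the coefficient. It leads to sparse polynomial expansions \cite{CDS} and, recently, to mean-square error bounds for neural operators of growing width \cite{CGHL}. On the side of lower bounds, \cite{LS} treats the worst operator in a smoothness class and \cite{Sch} treats a class of semilinear equations. We know of no earlier lower bound for neural operators approximating $\gamma\mapsto\Lambda_\gamma$.

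\subsection{Our results and contributions}

We keep the architecture, the activation function, the bases and the error norm of \cite{KAFW}. The architecture has a spectral rank $N_1$ in the hidden layers, two ranks $N_2,N_3$ in the projection layer, and $J$ boundary modes. Our main result, Theorem~\ref{thm:main}, compares with the earlier theorem as follows.

\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{l|l|l}
 & \cite{KAFW} & Theorem~\ref{thm:main}\\ \hline
dimension & $d=2,3$ & $d\ge2$\\
regularity & $s>2+d/2$ & $s>d/2$\\
smallness & required & not required\\
depth & $O(\log\eps^{-1})$ & $O(1)$\\
width & $8$ & $6$\\
$N_1$ & $O(\eps^{-2d/t})$, $t<2-d/2$ & $O(\eps^{-d/(2s)})$\\
$N_2,\ N_3$ & algebraic in $\eps^{-1}$ & $0$\\
$J$ & $O(\eps^{-1/2})$ & $O(\log^{d-1}\eps^{-1})$
\end{tabular}
\end{center}

Under the hypotheses of \cite{KAFW}, the exponent of $N_1$ thus falls from above $4$ to below $1/3$ when $d=2$, and from above $12$ to below $3/7$ when $d=3$. Theorem~\ref{thm:lower} shows that the new bounds are optimal, even on the class of small conductivities used in \cite{KAFW}. Every network of accuracy $\eps$ has
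\[
\text{depth}\times\text{width}\times N_1\gtrsim\eps^{-d/(2s)},\qquad J\gtrsim\log^{d-1}\eps^{-1},
\]
and at least $c\,\eps^{-d/(2s)}$ nonzero parameters. Theorem~\ref{thm:size} gives a second network with only $O(\eps^{-d/(2s)}\log\eps^{-1})$ nonzero parameters.

The upper bound has three ingredients. First, cutting off the conductivity at frequency $K$ changes the DN map by only $O(K^{-2s})$. This is a duality argument of Aubin--Nitsche type. Second, we construct an iteration which gains a power of $K$ at each step, so that a bounded number of steps is enough. It is a two-grid method in the tradition of \cite[Chapter~6]{Atk}. High frequencies are handled by an explicit parametrix. Low frequencies are handled by a Richardson polynomial, sparsified in the spirit of \cite{CDS} until it fits in one small layer. Third, a layer with a few channels and $O(K^d)$ Dirichlet modes can perform $K^d$ independent multiplications.

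The lower bound counts the real numbers exchanged between different parts of the domain, a point of view which goes back to Abelson \cite{Abe}. As in the theory of nonlinear widths \cite{DHM}, the topological tool is the Borsuk--Ulam theorem. We use it to find four laminated conductivities which a given network confuses, although their DN maps differ.

\section{The Dirichlet-to-Neumann map}

Let $B$ be the unit ball of $\R^d$, $d\ge2$; other radii are reduced to this one by a dilation. Fix a ball $B'\Subset B$ and numbers $s>d/2$, $r\ge0$, $m\in(0,1)$ and $M>\|1\|_{H^s(B)}$. We work with the class
\[
\cS=\{\gamma\in H^s(B):\ \gamma\ge m,\ \|\gamma\|_{H^s(B)}\le M,\ \gamma=1\text{ in }B\setminus B'\}.
\]
The conditions on $m$ and $M$ ensure that $\cS$ contains all small perturbations of $1$ supported in $B'$. Let $\bar M\ge1$ be a common upper bound for the functions in $\cS$. We write
\[
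\gamma_1=\gamma^{1/2},\qquad\gamma_2=\gamma^{-1/2},\qquad a=\gamma-1,\qquad b=\gamma^{-1}-1.
\]
For $s>2+d/2$ and $\eta>0$, let $\cS_\eta$ consist of the $\gamma\in\cS$ with $\|\gamma_2\Delta\gamma_1\|_{L^\infty}\le\eta$. The theorem of \cite{KAFW} is stated on $\cS_\eta$ with $\eta$ below a threshold.

The DN map sends $u|_{\partial B}$ to $\partial_\nu u|_{\partial B}$, where $\dv(\gamma\nabla u)=0$ in $B$. The object to be approximated is $\tilde\Lambda_\gamma=\Lambda_\gamma-\Lambda_1$.

Constants $c,C>0$, including implied ones, depend only on $d,s,r,m,M,B'$ unless stated otherwise. In particular, all estimates are uniform in $\gamma\in\cS$. The letter $K$ denotes an integer larger than a suitable such constant. We write $O(K^{-\infty})$ for a quantity bounded by $C_nK^{-n}$ for every $n$.

\subsection{Low rank approximation}

Let $(\phi_j)_{j\ge1}$ be a real orthonormal basis of the mean-zero functions in $L^2(\partial B)$, consisting of spherical harmonics of nondecreasing degrees $\nu_j$. Then $\nu_j\asymp j^{1/(d-1)}$, and the Laplace--Beltrami eigenvalues are $\lambda_j=\nu_j(\nu_j+d-2)$. As in \cite{AN,KAFW}, errors are measured in the Hilbert--Schmidt norm from $H^r(\partial B)$ to $L^2(\partial B)$,
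\[
\|\Gamma\|_{\HS_r}^2=\sum_{j,k\ge1}(1+\lambda_j)^{-r}|\la\Gamma\phi_j,\phi_k\ra|^2 .
\]
Let $v_j(x)=|x|^{\nu_j}\phi_j(x/|x|)$, and let $u_j$ solve the conductivity equation with boundary value $\phi_j$. Green's identity gives
\begin{equation}\label{cjk}
c_{jk}(\gamma):=\la\tilde\Lambda_\gamma\phi_j,\phi_k\ra=\int_Ba\nabla u_j\cdot\nabla v_k\,dx .
\end{equation}
Fix a real $\chi\in C_c^\infty(B)$ equal to one near $\overline{B'}$, and $\vartheta<1$ with $\operatorname{supp}\chi\subset\{|x|<\vartheta\}$. Put $\omega_j=\vartheta^{\nu_j}$, so that $\sum_j\omega_j^2<\infty$. The following exponential decay is classical; compare \cite{Man}.

\begin{lemma}\label{lem:tail}
We have $\|\chi v_j\|_{C^n}\le C_n\omega_j$ for every $n$, and
\[
\sum_{\max\{j,k\}>J}|c_{jk}(\gamma)|^2\le C\exp(-cJ^{1/(d-1)}).
\]
\end{lemma}

\begin{proof}
The $L^2$ norm of $v_j$ on $\{|x|<\vartheta\}$ is at most $\omega_j$. Interior estimates for harmonic functions give the first claim. The energy estimate $\|\nabla(u_j-v_j)\|_{L^2}\le m^{-1}\|a\nabla v_j\|_{L^2}$ and \eqref{cjk} then yield $|c_{jk}|\le C\omega_j\omega_k$. Summing gives the second claim.
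\end{proof}

\subsection{Coefficients of the low rank approximation}

Regard $B$ as a subset of the torus $\T=(\R/2\pi\Z)^d$, and extend $\gamma$ by one. We write $\|\cdot\|_\tau$ for the norm of $H^\tau(\T)$, for scalar functions and vector fields alike. A norm without subscript is the operator norm on $L^2$. Fix $\kappa\in(0,1]$ with $\kappa<s-d/2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{wiener}
\sum_{\xi\in\Z^d}\la\xi\ra^\kappa|\hat f(\xi)|\le C\|f\|_s,\qquad\la\xi\ra=(1+|\xi|^2)^{1/2}.
\end{equation}
Since $s>d/2$, the space $H^s$ is an algebra, and composition with a smooth function maps its bounded sets to bounded sets \cite[Chapter~13]{Tay}. Hence $\gamma_1,\gamma_2,a,b$ are bounded in $H^s$. Duality and interpolation also give
\begin{equation}\label{mult}
\|fg\|_\tau\le C\|f\|_s\|g\|_\tau\quad(|\tau|\le s),\qquad\|f\|_{-s}\le C\|f\|_{L^1}.
\end{equation}

Let $\Delta_B^{-1}$ and $\Delta_\T^{-1}$ be the inverses of the Dirichlet Laplacian and of the periodic Laplacian on mean-zero functions. The operator $\Pi_B=\nabla\Delta_B^{-1}\dv$ is the orthogonal projection of $L^2(\T)^d$ onto $\nabla H^1_0(B)$. The operator $\Pi=\nabla\Delta_\T^{-1}\dv$ is the Fourier multiplier with symbol $\pi(\xi)=\xi\xi^T/|\xi|^2$, where $\pi(0)=0$.

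On $B\times B$, the kernels of $\Delta_B^{-1}$ and $\Delta_\T^{-1}$ both differ from the Newtonian kernel by smooth functions. So the first minus the second is a smooth function $G_0(x,y)$. Define
\[
Z_0p(x)=\int\chi(x)G_0(x,y)\chi(y)\dv p(y)\,dy,\qquad T=\Pi+\nabla Z_0 .
\]
The operator $Z_0$ has a smooth kernel on $\T\times\T$. If $p$ is supported in $\overline{B'}$, then $Tp=\Pi_Bp$ in $B'$. In particular,
\begin{equation}\label{aTa}
aTa=a\Pi_Ba .
\end{equation}
The conductivity equation says that $\nabla u_j=\nabla v_j-\Pi_B(a\nabla u_j)$ in $B$. Setting
\[
\A=1+aT,\qquad p_j=a\nabla u_j,\qquad f_j=\nabla(\chi v_j),
\]
we obtain a Lippmann--Schwinger equation and a formula for the coefficients:
\begin{equation}\label{LS}
\A p_j=af_j,\qquad c_{jk}=\la f_j-Tp_j,\,af_k\ra .
\end{equation}

We shall use two approximate inverses of $\A$. The first is a Richardson polynomial.

\begin{lemma}\label{lem:poly}
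Let $\varrho=1-m/\bar M\in(0,1)$. For each $n\ge1$ there is a polynomial $Q_n(x)=\sum_{l=0}^nq_lx^l$, independent of $\gamma$, such that $|q_l|\le2$ and
\[
\|1-\A Q_n(aT)\|\le C\varrho^n .
\]
In particular, $\A$ is invertible on $L^2$ and $\|\A^{-1}\|\le C$.
\end{lemma}

\begin{proof}
Put $R(x)=(1-(1+x)/\bar M)^{n-1}$ and $Q_n(x)=(1-x^2R(x))/(1+x)$. This is a polynomial because $R(-1)=1$. Its coefficients are signed partial sums of the coefficients of $1-x^2R(x)$, whose absolute values add up to $2$. By \eqref{aTa},
\[
1-\A Q_n(aT)=(aT)^2R(aT)=a\,R(\Pi_Ba\Pi_B)\,\Pi_BaT .
\]
The operator $\Pi_Ba\Pi_B$ is self-adjoint with spectrum in $[m-1,\bar M-1]$, and $|R|\le\varrho^{n-1}$ on this interval. This proves the estimate. For the last claim, fix $n$ with $C\varrho^n\le1/2$ and note that $Q_n(aT)$ commutes with $\A$.
\end{proof}

The second approximate inverse is accurate at high frequencies.

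\begin{lemma}\label{lem:par}
Let $\mathcal P=1+b\Pi$. The operators $\mathcal C=1-\A\mathcal P$ and $\mathcal C'=1-\mathcal P\A$ are uniformly bounded from $H^{\tau-\kappa}$ to $H^\tau$ for $\kappa-s\le\tau\le s$. Moreover,
\begin{equation}\label{inv}
\|\A^{-1}p\|_\tau\le C\|p\|_\tau\qquad(|\tau|\le s,\ p\in L^2\cap H^\tau).
\end{equation}
\end{lemma}

\begin{proof}
From $a+b+ab=0$ and $\Pi^2=\Pi$ we get
\[
\mathcal C=-a[\Pi,b]\Pi-a\nabla Z_0\mathcal P,\qquad
\mathcal C'=-b[\Pi,a]\Pi-\mathcal Pa\nabla Z_0 .
\]
By \eqref{mult}, it suffices to estimate the commutator $[\Pi,g]$ for real $g\in H^s$. For $\xi,\xi'\in\Z^d$ we have $|\pi(\xi)-\pi(\xi')|\le C\min\{1,\la\xi-\xi'\ra/\la\xi'\ra\}$. Distinguishing $|\xi-\xi'|\le|\xi'|$ from the opposite case, we find
\[
\la\xi\ra^s|\pi(\xi)-\pi(\xi')|\le C\bigl(\la\xi-\xi'\ra^\kappa\la\xi'\ra^{s-\kappa}+\la\xi-\xi'\ra^s\bigr).
\]
Young's inequality, \eqref{wiener} and $s-\kappa>d/2$ now give $\|[\Pi,g]p\|_s\le C\|g\|_s\|p\|_{s-\kappa}$. This is the case $\tau=s$. The commutator is skew-adjoint, so the case $\tau=\kappa-s$ follows by duality, and the others by interpolation.

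Estimate \eqref{inv} holds for $\tau=0$ by Lemma~\ref{lem:poly}. The identity $\A^{-1}=\mathcal P+\mathcal C'\A^{-1}$ extends it up to $\tau=s$ in steps of length at most $\kappa$. The identity $\A^{-1}=\mathcal P+\A^{-1}\mathcal C$ extends it down to $\tau=-s$ in the same way.
\end{proof}

We now truncate the data. Let $\cT_K$ be the space of trigonometric polynomials with frequencies $|\xi|_\infty\le K$, and let $S_K$ be the orthogonal projection onto it. With the coarse bandwidth $K_0=\lceil K^{1/4}\rceil$, put
\begin{gather*}
a_K=(S_K\gamma_1)^2-1,\qquad b_K=(S_K\gamma_2)^2-1,\\
Z_K=\Delta_\T^{-1}\dv+S_{K_0}Z_0S_{K_0},\qquad T_K=\nabla Z_K,\qquad\A_K=1+a_KT_K .
\end{gather*}
Since $Z_0$ has a smooth kernel, $\|T-T_K\|=O(K^{-\infty})$. The operator $T_K$ preserves $\cT_{K'}$ for every $K'\ge K_0$. Writing $a-a_K=(\gamma_1-S_K\gamma_1)(\gamma_1+S_K\gamma_1)$, and similarly for $b$, we obtain from \eqref{wiener} and \eqref{mult} that
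\begin{equation}\label{aK}
\begin{gathered}
\|a-a_K\|_\tau\le CK^{\tau-s}\quad(|\tau|\le s),\\
\|a-a_K\|_{L^\infty}+\|b-b_K\|_{L^\infty}\le CK^{-\kappa}.
\end{gathered}
\end{equation}
The next proposition is the source of the exponent $2s$.

\begin{proposition}\label{prop:double}
Suppose that $p\in L^2(\T)^d$ satisfies
\begin{equation}\label{res}
\|\A_Kp-a_KS_Kf_j\|_0\le CK^{-2s}\omega_j .
\end{equation}
Then $w_j=S_K(\chi v_j)-Z_Kp$ satisfies $\|w_j\|_0\le C$ and, for all $k$,
\begin{equation}\label{double}
\Bigl|c_{jk}(\gamma)-\int_Ba\nabla w_j\cdot\nabla v_k\,dx\Bigr|\le CK^{-2s}\omega_j\omega_k .
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:poly} and \eqref{aK}, both $\A_K$ and $1+a_KT$ have uniformly bounded inverses on $L^2$. Hence $\|p\|_0\le C\omega_j$, which gives the bound on $w_j$. Lemma~\ref{lem:tail} gives $\|f_j-S_Kf_j\|_0\le CK^{-2s}\omega_j$. Therefore \eqref{res} implies
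\[
(1+a_KT)p=a_Kf_j+e,\qquad\|e\|_0\le CK^{-2s}\omega_j .
\]
Let $z=p-p_j$ and $g=f_j-Tp_j$. By \eqref{LS} and \eqref{inv}, $\|g\|_s\le C\omega_j$. Subtracting the equation $p_j=ag$, we get
\[
(1+a_KT)z=(a_K-a)g+e .
\]
Thus $\|z\|_0\le CK^{-s}\omega_j$. Now write the same equation as
\[
\A z=(a_K-a)g-(a_K-a)Tz+e .
\]
The first term on the right is $O(K^{-2s}\omega_j)$ in $H^{-s}$, by \eqref{mult} and \eqref{aK}. The second is $O(K^{-2s}\omega_j)$ in $L^1$ by the Cauchy--Schwarz inequality, hence also in $H^{-s}$. So \eqref{inv} yields $\|z\|_{-s}\le CK^{-2s}\omega_j$. The same bound follows for
\[
\nabla w_j-g=(S_Kf_j-f_j)-(T_K-T)p-Tz .
\]
Pairing with $af_k$, for which $\|af_k\|_s\le C\omega_k$, and using \eqref{LS} proves \eqref{double}.
\end{proof}

\subsection{Iterative solutions}

We want to achieve \eqref{res} in a bounded number of steps. Let $\sigma_2(t)=\max\{t,0\}^2$ be the rectified quadratic unit (ReQU). List the real trigonometric basis $1,\cos(\xi\cdot x),\sin(\xi\cdot x)$ as $\psi_1,\psi_2,\dots$, in order of increasing $|\xi|_\infty$. Then $\psi_i\in\cT_i$. If $a_K=\sum_iy_i\psi_i$, then \eqref{wiener} gives a constant $Y\ge1$ such that
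\begin{equation}\label{Y}
\sum_ii^{\kappa/d}|y_i|\le Y .
\end{equation}

\begin{lemma}\label{lem:coarse}
There is a constant $\theta\in(0,\kappa/4]$ with the following property. For each $K$ there are at most $K_0$ pairs $(l_\alpha,R_\alpha)$, independent of $\gamma$, such that
\[
\mathcal Q=\sum_\alpha\sigma_2(l_\alpha(y))R_\alpha\qquad\text{satisfies}\qquad\|1-\A_K\mathcal Q\|\le CK^{-\theta}.
\]
Here $l_\alpha$ is an affine function with coefficients in $[-2,2]$, and $R_\alpha$ is a linear operator with $\|R_\alpha\|\le K_0$ which maps $\cT_{K_0}$ into $\cT_{2K_0}$.
\end{lemma}

\begin{proof}
Let $n\ge1$ be an integer, to be chosen at the end. The constants $C_1,\dots,C_4\ge2$ below do not depend on $n$ or $K$. Since $\|a_KT_K-aT\|\le CK^{-\kappa}$, Lemma~\ref{lem:poly} and a telescoping sum give
\[
\|1-\A_KQ_n(a_KT_K)\|\le C\varrho^n+C_1^nK^{-\kappa}.
\]
Expand
\begin{equation}\label{words}
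Q_n(a_KT_K)=\sum_{l=0}^nq_l\sum_{i_1,\dots,i_l}y_{i_1}\cdots y_{i_l}\ \psi_{i_1}T_K\cdots\psi_{i_l}T_K .
\end{equation}
By \eqref{Y}, the terms with $i_1\cdots i_l>I$ have total norm at most
\[
2I^{-\kappa/d}\sum_{l\le n}(Y\|T_K\|)^l\le C_2^nI^{-\kappa/d}.
\]
We take $I=(C_2/\varrho)^{nd/\kappa}$ and discard these terms, at a cost of $\varrho^n$. The number of remaining terms of length $l$ is at most $\sum I^2(i_1\cdots i_l)^{-2}\le2^lI^2$. Each of them maps $\cT_{K_0}$ into $\cT_{K_0+nI}$.

Next we replace each remaining monomial by a sum of ReQU units. The empty monomial is $\sigma_2(1)$. For $l\ge1$, polarization gives
\[
y_{i_1}\cdots y_{i_l}=\frac{(lY)^l}{2^l\,l!}\sum_{\epsilon\in\{\pm1\}^l}\epsilon_1\cdots\epsilon_l\,t_\epsilon^l,
\qquad t_\epsilon=\frac{\epsilon_1y_{i_1}+\dots+\epsilon_ly_{i_l}}{lY}\in[-1,1],
\]
and $(lY)^l/l!\le(eY)^l$. Let $\varphi_l(t)$ be $t^l$ times a fixed smooth cutoff which equals one on $[-1,1]$ and is supported in $(-2,2)$. Then $\|\varphi_l\|_{C^4}\le C3^l$, and Taylor's formula reads
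\[
t^l=\frac12\int_{-2}^2\varphi_l'''(u)\,\sigma_2(t-u)\,du\qquad(|t|\le1).
\]
A Riemann sum with $I'$ nodes approximates this integral within $C3^l/I'$. Making this replacement in all remaining terms changes \eqref{words} by at most $C_3^n/I'$ in norm. We choose $I'=\lceil(C_3/\varrho)^n\rceil$.

The result is an operator $\mathcal Q$ of the stated form. The number of its terms, the norms $\|R_\alpha\|$, and the numbers $nI$ and $C_1^n$ are all at most $C_4^n$. Moreover,
\[
\|1-\A_K\mathcal Q\|\le C\varrho^n+C_4^nK^{-\kappa}.
\]
Take $n=\lfloor\kappa\log K/(4\log C_4)\rfloor$. Then $C_4^n\le K^{\kappa/4}\le K_0$, and $\varrho^n\le CK^{-\theta}$ for some $\theta\in(0,\kappa/4]$.
\end{proof}

Applying $\mathcal Q$ to all of $\cT_K$ would take too many multiplications. We use it only on low frequencies, and set
\[
\mathcal R=\mathcal QS_{K_0}+(1+b_K\Pi)(1-S_{K_0}).
\]
By \eqref{aK},
\[
1-\A_K\mathcal R=(1-\A_K\mathcal Q)S_{K_0}+\mathcal C(1-S_{K_0})+O(K^{-\kappa})
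\]
in operator norm. Lemma~\ref{lem:par} with $\tau=0$ gives $\|\mathcal C(1-S_{K_0})\|\le CK_0^{-\kappa}$. Hence
\begin{equation}\label{contr}
\|1-\A_K\mathcal R\|\le CK^{-\theta}.
\end{equation}
The following definition records the cost of the iteration based on $\mathcal R$.

\begin{definition}\label{def:circuit}
A \emph{$K$-circuit} is a map $A_{L_0}\circ\Sigma\circ A_{L_0-1}\circ\dots\circ\Sigma\circ A_0$, with $1\le L_0\le C$, of the following kind.
\begin{enumerate}
\item The map $\Sigma$ acts on $\R^{n_1+n_2}$, where $n_1\le CK^d$ and $n_2\le K_0$. It squares the first $n_1$ coordinates and applies $\sigma_2$ to the others.
\item Each $A_i$ is affine, with coefficients bounded by $K^C$. It is a composition of $O(\log K)$ affine maps between spaces of dimension $O(K^d)$, each of which has $O(K^d)$ nonzero coefficients.
\end{enumerate}
\end{definition}

We identify a trigonometric polynomial with its coefficients in the basis $(\psi_i)$.

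\begin{proposition}\label{prop:circuit}
There is a $K$-circuit, independent of $\gamma$ and $j$, which maps
\[
\bigl(S_K\gamma_1,\ S_K\gamma_2,\ S_K(\chi v_j)\bigr)\qquad\text{to}\qquad\bigl(w_j,\ S_K\gamma_1,\ w_jS_K\gamma_1\bigr).
\]
Here $w_j\in\cT_{CK}$ satisfies \eqref{double} and $\|w_j\|_{L^\infty}\le CK^{d/2}$.
\end{proposition}

\begin{proof}
Starting from $p^{(0)}=0$, iterate
\[
p^{(i+1)}=p^{(i)}+\mathcal R\bigl(a_KS_Kf_j-\A_Kp^{(i)}\bigr).
\]
Each step multiplies the residual by $1-\A_K\mathcal R$. By \eqref{contr}, condition \eqref{res} holds after $\lceil2s/\theta\rceil$ steps, a number independent of $K$. Since $a_K,b_K\in\cT_{2K}$, we have $p^{(i)}\in\cT_{(4i+1)K}$. Proposition~\ref{prop:double} now provides $w_j\in\cT_{CK}$. Its $L^\infty$ bound follows from $\|w_j\|_0\le C$.

The whole computation consists of a bounded number of operations of the following four types. Scalar products are formed by $4xy=(x+y)^2-(x-y)^2$. A value needed later is carried through $\Sigma$ by multiplying it by one.
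\begin{itemize}
\item Sums and Fourier multipliers on $\cT_{CK}$. These are linear maps with $O(K^d)$ nonzero coefficients.
\item The operator $S_{K_0}Z_0S_{K_0}$. This is a matrix with $O(K_0^{2d})$ entries.
\item Products in $\cT_{CK}$. They are computed exactly by evaluating on a uniform grid of $O(K^d)$ points, multiplying the values, and interpolating. We take the number of points per direction to be a power of two. The fast Fourier transform then gives the required factorization of the linear maps.
\item The operator $\mathcal QS_{K_0}$. It takes at most $K_0$ evaluations of $\sigma_2$, then $O(K_0^{d+1})$ products of these numbers with the coefficients of the argument, and then a matrix with $O(K_0^{2d+1})$ entries.
\end{itemize}
All coefficients are bounded by $K^C$, and $K_0^{2d+1}=O(K^d)$. So the computation is a $K$-circuit.
\end{proof}

\section{Neural operators and parametric complexity}

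Let $(\Phi_n)_{n\ge1}$ be a real orthonormal basis of Dirichlet eigenfunctions of $-\Delta$ in $B$, with eigenvalues $\mu_1<\mu_2\le\cdots$. We recall the architecture of \cite{KAFW}.

\begin{definition}[{\cite[Section~3]{KAFW}}]\label{def:NO}
A \emph{DN neural operator} $\G$ with activation $\sigma$, depth $\mathbf L$, widths $d_1,\dots,d_{\mathbf L}$ and ranks $N_1,N_2,N_3,J$ acts as follows.

\smallskip\noindent
1. (Lifting) For $1\le j\le J$, set $U_j^{(0)}=(v_j,\gamma_2,\Delta\gamma_1)^T$, so that $d_0=3$.

\smallskip\noindent
2. (Hidden layers) For $1\le\ell\le\mathbf L$, set
\[
U_j^{(\ell)}=\sigma\Bigl(W^{(\ell)}U_j^{(\ell-1)}+\sum_{n,n'\le N_1}C^{(\ell)}_{nn'}\la\Phi_{n'},U_j^{(\ell-1)}\ra\Phi_n+\mathbf b^{(\ell)}\Bigr),
\]
where $W^{(\ell)},C^{(\ell)}_{nn'}\in\R^{d_\ell\times d_{\ell-1}}$ and $\mathbf b^{(\ell)}\in\R^{d_\ell}$. Put $X_j=\sum_{\ell=1}^{\mathbf L}D_j^{(\ell)}U_j^{(\ell)}$, where $D_j^{(\ell)}\in\R^{1\times d_\ell}$.

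\smallskip\noindent
3. (Projection) For $1\le j,k\le J$, set
\begin{align*}
\Gamma_{jk}={}&\la\nabla\gamma_1\cdot\nabla v_k,X_j\ra\\
&+\sum_{n\le N_2}E_{njk}\la\Phi_n,\nabla\gamma_1+\nabla\gamma_2\ra+\sum_{n\le N_3}F_{njk}\la\Phi_n,\gamma_1-\gamma_2\ra,
\end{align*}
where $E_{njk}\in\R^{1\times d}$ and $F_{njk}\in\R$. The output is $\G(\gamma)f=\sum_{j,k\le J}\Gamma_{jk}\la f,\phi_j\ra\phi_k$.

\smallskip\noindent
We write $\size(\G)$ for the total number of nonzero entries of $W,C,\mathbf b,D,E,F$.
\end{definition}

\begin{remark}
If $s\le2+d/2$, then $\Delta\gamma_1$ need not be a bounded function. In that range we require the third column of $W^{(1)}$ to vanish. The third input then enters only through
\begin{equation}\label{third}
\la\Phi_n,\Delta\gamma_1\ra=-\mu_n\la\Phi_n,\gamma_1-1\ra,
\end{equation}
and $\G$ is well defined on $\cS$ because $s>1$. The networks constructed below have this property for every $s$.
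\end{remark}

We first show that the two sums in the projection layer are not needed.

\begin{lemma}\label{lem:out}
Let $N_2=N_3=0$ and $J=\lceil C_*(\log K)^{d-1}\rceil$, where $C_*$ is a large constant. Let $w_j$ be as in Proposition~\ref{prop:circuit}. If
\begin{equation}\label{goal}
\|X_j+2\gamma_1w_j\|_{L^\infty(B')}\le CK^{-2s-1}\qquad(1\le j\le J),
\end{equation}
then $\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\HS_r}\le CK^{-2s}$.
\end{lemma}

\begin{proof}
Since $2\gamma_1\nabla\gamma_1=\nabla a$ and $v_k$ is harmonic,
\[
\la\nabla\gamma_1\cdot\nabla v_k,-2\gamma_1w_j\ra=-\int_Bw_j\nabla a\cdot\nabla v_k\,dx=\int_Ba\nabla w_j\cdot\nabla v_k\,dx .
\]
The function $\nabla\gamma_1\cdot\nabla v_k$ vanishes outside $B'$ and has $L^1$ norm at most $C\omega_k$. By \eqref{double} and \eqref{goal},
\[
|c_{jk}-\Gamma_{jk}|\le CK^{-2s}(\omega_j+K^{-1})\,\omega_k\qquad(j,k\le J).
\]
We square and sum, using $J\le K$. Lemma~\ref{lem:tail} bounds the remaining coefficients.
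\end{proof}

To describe the hidden layers we use the identities (compare \cite{LTY})
\begin{equation}\label{requ}
\begin{gathered}
x^2=\sigma_2(x)+\sigma_2(-x),\qquad4xy=(x+y)^2-(x-y)^2,\\
4Rx=\sigma_2(R+x)-\sigma_2(R-x)\quad(|x|\le R).
\end{gathered}
\end{equation}
Thus a pointwise square takes two channels, a product takes four, and a copy of a bounded function takes two. In particular, six channels perform one step of Goldschmidt's division scheme $(\delta,X)\mapsto(\delta^2,X(1+\delta))$. For $|\delta|<1$, the second component after $i$ steps is
\begin{equation}\label{gold}
X\,\frac{1-\delta^{2^i}}{1-\delta}.
\end{equation}

We also need to evaluate all of $\Sigma$ in one narrow layer. Let $P_{N_1}$ be the orthogonal projection onto the span of $\Phi_1,\dots,\Phi_{N_1}$. We call a family of functions depending on $K$ \emph{resolved} if, uniformly over its members,
\[
\|\varphi\|_{L^\infty(B)}\le K^C\qquad\text{and}\qquad\|\varphi-P_{N_1}\varphi\|_{L^\infty(B)}=O(K^{-\infty}).
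\]

\begin{lemma}\label{lem:gates}
Let $n_1,n_2$ be as in Definition~\ref{def:circuit}, and let $N_1\ge CK^d$ with $C$ large. There is a resolved family of real functions $e_\alpha,e_\alpha^*$, $1\le\alpha\le n_1+n_2$, with the following property. For $t\in\R^{n_1+n_2}$ put $V=\sum_{\alpha\le n_1}t_\alpha e_\alpha$ and $V'=\sum_{\alpha>n_1}t_\alpha e_\alpha$. Then
\[
\la e_\alpha^*,V^2\ra=t_\alpha^2\quad(\alpha\le n_1),\qquad
\la e_\alpha^*,\sigma_2(V')\ra=\sigma_2(t_\alpha)\quad(\alpha>n_1).
\]
\end{lemma}

\begin{proof}
Fix $\rho\in C_c^\infty(\R^d)$ whose translates by $2\pi\Z^d$ sum to one. Fix $\lambda$ so large that $\rho(\lambda\,\cdot)$ is supported in $B$, and fix $\zeta\in C_c^\infty(B)$ equal to one on this support. Choose $K'=O(K)$ with $(2K'+1)^d\ge n_1$, and take distinct points $x_\alpha$, $\alpha\le n_1$, of the uniform grid with $2K'+1$ points per direction.

Let $L_\alpha\in\cT_{K'}$ be the Lagrange polynomials of this grid. Let $L_\alpha^*\in\cT_{2K'}$ satisfy $\int_\T L^*_\alpha\varphi=\varphi(x_\alpha)$ for all $\varphi\in\cT_{2K'}$. Both are multiples of translated Dirichlet kernels and have bounded Fourier coefficients. Set
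\[
e_\alpha(x)=\zeta(x)L_\alpha(\lambda x),\qquad e^*_\alpha(x)=\lambda^d\rho(\lambda x)L_\alpha^*(\lambda x).
\]
Then $\la e^*_\alpha,V^2\ra=\int_\T L_\alpha^*\bigl(\sum_\beta t_\beta L_\beta\bigr)^2=t_\alpha^2$.

For $\alpha>n_1$, choose disjoint open balls of radius $1/K_0$ in $B$. Let $e_\alpha$ be a fixed nonnegative bump function rescaled to the corresponding ball, and let $e^*_\alpha=e_\alpha/\int e_\alpha^3$. Since $\sigma_2(V')=\sum_{\alpha>n_1}\sigma_2(t_\alpha)e_\alpha^2$, the second identity follows. All these functions are resolved by Lemma~\ref{lem:spec} in the appendix.
\end{proof}

We can now prove the main result.

\begin{theorem}[Bounded depth and optimal rank]\label{thm:main}
Let $d\ge2$, $s>d/2$ and $r\ge0$. For every $\eps\in(0,1)$ there is a DN neural operator $\G$ with activation $\sigma_2$ such that
\begin{equation}\label{approx}
\sup_{\gamma\in\cS}\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\HS_r}\le\eps
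\end{equation}
and
\begin{gather*}
\mathbf L\le C,\qquad d_\ell\le6,\qquad N_1\le C\eps^{-d/(2s)},\\
N_2=N_3=0,\qquad J\le C(1+\log\eps^{-1})^{d-1}.
\end{gather*}
All its parameters are bounded by $C\eps^{-C}$. The constant $C$ depends only on $d,s,m,M,B'$.
\end{theorem}

\begin{proof}
It suffices to treat $r=0$. Let $N_1=\lceil CK^d\rceil$ with $C$ large. We first build an auxiliary network. Its third input is $\gamma_1-1$, and its integral operators are sums of at most $K^C$ terms $\beta\la\varphi',\cdot\ra\varphi$, where $|\beta|\le K^C$ and $\varphi,\varphi'$ are resolved. In the last step we convert it to the form of Definition~\ref{def:NO}.

\emph{Step 1: the circuit.} Take the circuit of Proposition~\ref{prop:circuit}, and let $t^{(i)}$ be the output of its map $A_i$. For $0\le i<L_0$, layer $i+1$ will have the five channels
\[
\sigma_2(V),\quad\sigma_2(-V),\quad\sigma_2(V'),\quad\sigma_2(m^{-1/2}+\gamma_2),\quad\sigma_2(m^{-1/2}-\gamma_2),
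\]
where $V,V'$ are formed from $t^{(i)}$ as in Lemma~\ref{lem:gates}. By \eqref{requ}, $\gamma_2$ is a linear combination of the last two channels, so it is passed on by the local weights and biases. Fix $\zeta_0\in C_c^\infty(B\setminus\overline{B'})$ with integral one. Then $\la\zeta_0,\gamma_2\ra=1$, so the integral operators can produce the constant terms of affine maps.

The inputs of the circuit are affine functions of the numbers
\[
\la\chi\psi,v_j\ra,\qquad\la\chi\psi,\gamma_2\ra,\qquad\la\chi\psi,\gamma_1-1\ra,
\]
where $\psi$ runs over the trigonometric basis of $\cT_K$. By Lemma~\ref{lem:spec}, $\zeta_0$ and the functions $\chi\psi$ are resolved, even for $\psi$ in the basis of $\cT_{CK}$. Hence an integral operator of the allowed form produces $V$ and $V'$ in the first layer. By Lemma~\ref{lem:gates}, the entries of $\Sigma(t^{(i)})$ are obtained by testing the channels of layer $i+1$ against the functions $e^*_\alpha$. Since $t^{(i+1)}=A_{i+1}\Sigma(t^{(i)})$, the construction continues by induction.

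\emph{Step 2: the output.} From $t^{(L_0)}$, an integral operator of the allowed form produces $\chi S_K\gamma_1$ and $\chi w_jS_K\gamma_1$. Layer $L_0+1$ stores these two functions and $\gamma_2$, using two channels for each. The next layer uses $4+2$ channels to provide
\[
\delta=1-\gamma_2\,\chi S_K\gamma_1,\qquad X=\chi w_jS_K\gamma_1 .
\]
On $B'$ we have $|\delta|\le CK^{-\kappa}$ and $X/(1-\delta)=\gamma_1w_j$. We add $i$ division layers, where $i$ is a constant with $2^i\kappa\ge2s+1+d/2$. The vector $D_j^{(\mathbf L)}$ reads off $-2$ times the quantity \eqref{gold}, and the other $D_j^{(\ell)}$ vanish. The auxiliary network then satisfies \eqref{goal}. It has bounded depth and at most six channels per layer.

\emph{Step 3: finite rank.} Replace every term $\beta\la\varphi',\cdot\ra\varphi$ by $\beta\la P_{N_1}\varphi',\cdot\ra P_{N_1}\varphi$. By \eqref{third}, the result is a network as in Definition~\ref{def:NO}, with parameters bounded by $K^C$. Each integral operator changes by $O(K^{-\infty})$ as a map from $L^2(B)$ to $L^\infty(B)$.

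The auxiliary inputs are bounded in $L^2(B)$, uniformly in $j$, and only the bounded input $\gamma_2$ is used pointwise. As the depth is bounded, all hidden states of both networks are bounded by $K^C$. On such states each layer has Lipschitz constant at most $K^C$. By induction over the layers, $X_j$ changes by $O(K^{-\infty})$ in $L^\infty(B)$. So \eqref{goal} still holds.

Lemma~\ref{lem:out} with $K=\lceil C\eps^{-1/(2s)}\rceil$ completes the proof.
\end{proof}

The kernels in Theorem~\ref{thm:main} may be dense, so that theorem gives $\size(\G)=O(\eps^{-d/s})$. A wide and sparse network halves this exponent. The idea of generating basis functions pointwise and integrating against a single function comes from \cite{LLS}.

\begin{theorem}[Nearly optimal size]\label{thm:size}
Under the assumptions of Theorem~\ref{thm:main}, estimate \eqref{approx} is also achieved by a DN neural operator with activation $\sigma_2$, the same $N_2,N_3,J$, and
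\[
N_1=d+1,\qquad\mathbf L\le C(1+\log\eps^{-1}),\qquad
\size(\G)\le C\eps^{-d/(2s)}(1+\log\eps^{-1}).
\]
\end{theorem}

\begin{proof}
By \eqref{requ}, a product or a copy of arbitrary real values takes four channels. We show that \eqref{goal} can be reached with $O(\log K)$ layers, each having $O(K^d)$ nonzero parameters. Complex functions are stored as pairs of real ones. In this proof, ``approximately'' means up to $O(K^{-\infty})$.

The first layer creates a constant channel, and the second uses it to produce $\Phi_1,\dots,\Phi_{d+1}$. By Lemma~\ref{lem:embed} and Jackson's theorem, a fixed function in $C_c^\infty(B)$ is approximately, uniformly on $B$, a polynomial of degree $K_0$ in these eigenfunctions. Its $O(K_0^{d+1})$ monomials are generated by repeated doubling in $O(\log K)$ layers.

We apply this to $\chi$, $\chi/\Phi_1$ and $\tilde\chi e^{\pm\mathrm ix_l}$, $1\le l\le d$. Here $\tilde\chi\in C_c^\infty(B)$ takes values in $[0,1]$ and equals one on $\operatorname{supp}\chi$. A further $O(\log K)$ rounds of $O(K^d)$ products give, approximately, all functions $\chi\psi_i$ and $\chi\psi_i/\Phi_1$ with $\psi_i\in\cT_{CK}$. Indeed, errors are amplified by at most $CK$ in a product of $O(K)$ factors whose exact values have modulus at most one. We also obtain $\gamma_1$ approximately, from \eqref{gold} with $X=\sqrt m$, $\delta=1-\sqrt m\,\gamma_2$ and $\lceil\log_2K\rceil$ steps.

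For $u\in\{v_j,\gamma_1,\gamma_2\}$ and $\psi_i\in\cT_K$, form the product $u\chi\psi_i/\Phi_1$. Apply to it the operator $\la\Phi_1,\cdot\ra\Phi_1$, and multiply the result by $\chi/\Phi_1$. Each such operation uses $O(1)$ parameters. On $B'$ it gives approximately the constant $\la\chi\psi_i,u\ra$. Hence the inputs of the circuit are approximately available at every point of $B'$.

We now run the circuit pointwise, using the sparse factorizations in Definition~\ref{def:circuit}. Its Lipschitz constant near these inputs is at most $K^C$, so on $B'$ it returns approximately the coefficients of $w_j$. We multiply them by the functions $\chi\psi_i$, sum, and multiply by $-2\gamma_1$. This gives \eqref{goal}. The vectors $D_j^{(\mathbf L)}$ add $O(J)$ parameters, so $\size(\G)=O(K^d\log K)$. Lemma~\ref{lem:out} concludes the proof as before.
\end{proof}

\begin{remark}
The depth in Theorem~\ref{thm:main} depends on the a priori data through the exponent $\theta$, which we have not tried to optimize. Both theorems concern approximation in exact arithmetic and make no claim about training.
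\end{remark}

\section{Optimality of the complexity bounds}

Let $\mathfrak n(\G)$ be the number of scalar integrals used by the hidden layers of one branch. Precisely, it counts the triples $(\ell,n',i)$ for which the $i$-th column of $C^{(\ell)}_{nn'}$ is nonzero for some $n$. Then
\begin{equation}\label{count}
\mathfrak n(\G)\le N_1\sum_{\ell=0}^{\mathbf L-1}d_\ell,\qquad\mathfrak n(\G)\le\size(\G).
\end{equation}
We shall use pairs of perturbations which have disjoint supports but interact strongly through the equation. Since $v_1$ is linear, we may choose coordinates in which $\nabla v_1=c_0\mathbf e_1$ with $c_0>0$.

\begin{lemma}\label{lem:lam}
For every $n\ge1$ there are a number $h\in[cn^{-1/d},1]$ and linear maps $t\mapsto a_{1,t}$ and $t\mapsto a_{2,t}$ from $\R^n$ to $C_c^\infty(B')$ with the following properties. The functions $a_{1,t}$ and $a_{2,t}$ have disjoint supports. For $|t|=1$, $i=1,2$ and $l=0,1,2$,
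\[
\|a_{i,t}\|_0\le C,\qquad\|a_{i,t}\|_s\le Ch^{-s},\qquad\|a_{i,t}\|_{C^l}\le Ch^{-l-d/2},
\]
and
\begin{equation}\label{interact}
\la\Pi_B(a_{1,t}\mathbf e_1),\Pi_B(a_{2,t}\mathbf e_1)\ra\ge c .
\end{equation}
\end{lemma}

\begin{proof}
With $h=cn^{-1/d}$, the ball $B'$ contains $n$ disjoint cubes $x^{(k)}+(0,h)^d$. Fix $\varphi\in C_c^\infty((0,1)^d)$ with $\|\partial_1\varphi\|_{L^2}=1$, and put
\[
\Psi_t(x)=h^{1-d/2}\sum_{k=1}^nt_k\,\varphi\Bigl(\frac{x-x^{(k)}}h\Bigr),\qquad\Theta_t=\partial_1\Psi_t .
\]
For $|t|=1$ we have $\la\Theta_t\mathbf e_1,\nabla\Psi_t\ra=1$ and $\|\nabla\Psi_t\|_{L^2}=\|\nabla\varphi\|_{L^2}$. Since $\nabla\Psi_t$ lies in the range of $\Pi_B$,
\begin{equation}\label{env}
\|\Pi_B(\Theta_t\mathbf e_1)\|_{L^2}\ge\|\nabla\varphi\|_{L^2}^{-1}.
\end{equation}

Fix smooth $1$-periodic functions $\alpha_1,\alpha_2$ with mean one and disjoint supports. For a constant $\lambda\ge1$, set
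\[
a_{i,t}(x)=\alpha_i(\lambda x_2/h)\,\Theta_t(x).
\]
Let $\beta_i$ be a periodic primitive of $\alpha_i-1$, and let $\Xi=(h/\lambda)\beta_i(\lambda x_2/h)\Theta_t$. The field $(\partial_2\Xi,-\partial_1\Xi,0,\dots,0)$ is divergence free, so $\Pi_B$ annihilates it. Its $L^2$ distance from $(a_{i,t}-\Theta_t)\mathbf e_1$ is at most $C(h/\lambda)\|\nabla\Theta_t\|_{L^2}\le C/\lambda$. Hence
\[
\|\Pi_B(a_{i,t}\mathbf e_1)-\Pi_B(\Theta_t\mathbf e_1)\|_{L^2}\le C/\lambda .
\]
Together with \eqref{env}, this gives \eqref{interact} for a large $\lambda$ independent of $n$ and $t$. The norm bounds follow by differentiation for integer orders, and by interpolation for the order $s$.
\end{proof}

\begin{theorem}[Lower bounds]\label{thm:lower}
Let $d\ge2$, $s>d/2$ and $r\ge0$. Let $\G$ be any DN neural operator with a continuous activation, and let $\mathcal E=\sup_{\gamma\in\cS}\|\tilde\Lambda_\gamma-\G(\gamma)\|_{\HS_r}$. Then
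\begin{equation}\label{lower}
\mathcal E\ge c\,(1+\mathfrak n(\G))^{-2s/d}\qquad\text{and}\qquad
\mathcal E\ge c\exp(-CJ^{1/(d-1)}).
\end{equation}
Consequently, if \eqref{approx} holds and $\eps$ is below a constant, then
\[
N_1\sum_{\ell=0}^{\mathbf L-1}d_\ell\ge c\,\eps^{-d/(2s)},\qquad
\size(\G)\ge c\,\eps^{-d/(2s)},\qquad J\ge c\,(\log\eps^{-1})^{d-1},
\]
whatever the values of $N_2$ and $N_3$. If $s>2+d/2$, the same statements hold with $\cS$ replaced by $\cS_\eta$ for any $\eta>0$, with constants depending also on $\eta$.
\end{theorem}

\begin{proof}
Write $\mathfrak n=\mathfrak n(\G)$ and apply Lemma~\ref{lem:lam} with $n=2\mathfrak n+3$. For $|t|=1$ and $\epsilon\in\{\pm1\}^2$, define
\[
\gamma_{t,\epsilon}=1+\delta h^s(\epsilon_1a_{1,t}+\epsilon_2a_{2,t}),
\]
where $\delta>0$ is a small constant. The perturbation is $O(\delta)$ in $H^s$ and in $L^\infty$, so $\gamma_{t,\epsilon}\in\cS$. If $s>2+d/2$, it is also $O(\delta)$ in $C^2$, so $\gamma_{t,\epsilon}\in\cS_\eta$.

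\emph{Step 1: the DN maps differ.} We have $(1+a\Pi_B)p_1=c_0a\mathbf e_1$ and $c_{11}=c_0\la p_1,\mathbf e_1\ra$. For $\|a\|_{L^\infty}\le1/2$, the Neumann series gives
\[
c_0^{-2}c_{11}(1+a)=\int_Ba\,dx-\|\Pi_B(a\mathbf e_1)\|_{L^2}^2+O\bigl(\|a\|_{L^\infty}\|a\|_{L^2}^2\bigr).
\]
Therefore
\[
\sum_\epsilon\epsilon_1\epsilon_2\,c_{11}(\gamma_{t,\epsilon})
=-8c_0^2\delta^2h^{2s}\la\Pi_B(a_{1,t}\mathbf e_1),\Pi_B(a_{2,t}\mathbf e_1)\ra+O(\delta^3h^{2s}).
\]
By \eqref{interact}, we can fix $\delta$ so that
\begin{equation}\label{sep}
\Bigl|\sum_\epsilon\epsilon_1\epsilon_2\,c_{11}(\gamma_{t,\epsilon})\Bigr|\ge ch^{2s}\qquad\text{whenever }|t|=1 .
\end{equation}

\emph{Step 2: the network confuses them.} Consider the branch $j=1$. List its scalar integrals as $z_1(\gamma),\dots,z_{\mathfrak n}(\gamma)$, in the order of the layers, and let $z_{\mathfrak n+1}(\gamma)=\Gamma_{11}$. Apart from these integrals, every operation is pointwise. So, for smooth $\gamma$,
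\[
z_i(\gamma)=I_i\bigl(\gamma;z_{<i}(\gamma)\bigr),\qquad
I_i(\gamma;z)=\int_B\mathcal F_i\bigl(x,\gamma(x),\nabla\gamma(x),\nabla^2\gamma(x),z\bigr)\,dx .
\]
Here $z_{<i}=(z_1,\dots,z_{i-1})$, and $\mathcal F_i$ is continuous for $x\in\overline B$ and $\gamma(x)>0$.

Near any given point, one of $a_{1,t}$ and $a_{2,t}$ vanishes identically. Hence $\sum_\epsilon\epsilon_1\epsilon_2I_i(\gamma_{t,\epsilon};z)=0$ for each fixed $z$. It follows that
\begin{equation}\label{split}
I_i(\gamma_{t,\epsilon};z)=I_i^0(t,z)+\epsilon_1I_i^1(t,z)+\epsilon_2I_i^2(t,z)
\end{equation}
with uniquely determined continuous functions $I_i^0,I_i^1,I_i^2$. Since $\gamma_{-t,\epsilon}=\gamma_{t,-\epsilon}$, the function $I_i^0$ is even in $t$, while $I_i^1$ and $I_i^2$ are odd.

Define recursively $\bar z_i(t)=I_i^0(t,\bar z_{<i}(t))$. These functions are continuous and even. Therefore
\[
t\longmapsto\Bigl(I_i^1\bigl(t,\bar z_{<i}(t)\bigr),\ I_i^2\bigl(t,\bar z_{<i}(t)\bigr)\Bigr)_{1\le i\le\mathfrak n+1}
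\]
is a continuous odd map from the unit sphere of $\R^{2\mathfrak n+3}$ to $\R^{2\mathfrak n+2}$. By the Borsuk--Ulam theorem it vanishes at some $t$. For this $t$, \eqref{split} and induction on $i$ give $z_i(\gamma_{t,\epsilon})=\bar z_i(t)$ for all four values of $\epsilon$.

In particular, $\Gamma_{11}$ takes the same value at the four conductivities. By \eqref{sep}, $|c_{11}-\Gamma_{11}|\ge ch^{2s}$ at one of them. This proves the first inequality in \eqref{lower}.

\emph{Step 3: boundary modes.} Fix a nonzero $a\in C_c^\infty(B')$ with $0\le a\le1$, so small that $1+a$ belongs to the class under consideration. Multiplying $\nabla u_j=\nabla v_j-\Pi_B(a\nabla u_j)$ by $\sqrt a$, we find
\[
c_{jj}=\bigl\la(1+\sqrt a\,\Pi_B\sqrt a)^{-1}\sqrt a\,\nabla v_j,\ \sqrt a\,\nabla v_j\bigr\ra\ge\frac12\int_Ba|\nabla v_j|^2dx .
\]
Let $\nu=\nu_J+1$. If $\nu_j=\nu$, the radial derivative gives $|\nabla v_j(x)|^2\ge|x|^{2\nu}\phi_j(x/|x|)^2$. By the addition theorem, the average of $\phi_j^2$ over these $j$ is the constant $|\partial B|^{-1}$. So for one of them,
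\[
c_{jj}\ge c\int_Ba|x|^{2\nu}dx\ge ce^{-C\nu}.
\]
This index exceeds $J$, so $\G(\gamma)\phi_j=0$ and $\mathcal E\ge(1+\lambda_j)^{-r/2}c_{jj}$. Since $\nu\le CJ^{1/(d-1)}$, the second inequality in \eqref{lower} follows. The remaining statements follow from \eqref{lower} and \eqref{count}.
\end{proof}

\begin{remark}
Theorems~\ref{thm:main} and~\ref{thm:lower} determine, up to constant factors, the least possible values of $N_1\sum_\ell d_\ell$ and of $J$ at accuracy $\eps$. One network of bounded depth and width attains both. For the number of nonzero parameters, a factor $\log\eps^{-1}$ remains between Theorems~\ref{thm:size} and~\ref{thm:lower}.
\end{remark}

\appendix

\section{Dirichlet eigenfunctions}

\begin{lemma}\label{lem:spec}
Fix $\zeta\in C_c^\infty(B)$ and $C_0\ge1$. There is $C_1=C_1(d,C_0)$ such that, for $N_1\ge C_1K^d$,
\[
\|\varphi-P_{N_1}\varphi\|_{L^\infty(B)}=O(K^{-\infty})
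\]
uniformly over the following functions, with constants depending on $\zeta$ and $C_0$:
\begin{enumerate}
\item $\varphi(x)=\zeta(x)e^{\mathrm i\xi\cdot x}$, where $\xi\in\R^d$ and $|\xi|\le C_0K$;
\item $\varphi(x)=\zeta((x-x_0)/h)$, where $h\ge K^{-1/2}$ and $x_0+hB\subset B$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\mu=|\xi|^2$ in the first case and $\mu=0$ in the second. Then
\[
\|(\Delta+\mu)^l\varphi\|_{L^2}\le C_lK^l\qquad\text{for every }l .
\]
In the first case this follows from $(\Delta+\mu)^l\varphi=e^{\mathrm i\xi\cdot x}(\Delta+2\mathrm i\xi\cdot\nabla)^l\zeta$, and in the second by scaling.

By Weyl's law we can choose $C_1$ so that $\mu_n\ge2C_0^2K^2$ for $n>N_1$. For such $n$ we have $\mu_n-\mu\ge\mu_n/2$. Since $\varphi$ has compact support, integration by parts gives, for $l\ge d$,
\[
\sum_{n>N_1}\mu_n^{2d}|\la\varphi,\Phi_n\ra|^2
\le4^l\sum_{n>N_1}\mu_n^{2d-2l}|\la(\Delta+\mu)^l\varphi,\Phi_n\ra|^2\le C_lK^{4d-2l}.
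\]
By elliptic regularity, the left side controls the square of the $H^{2d}(B)$ norm of $\varphi-P_{N_1}\varphi$. Sobolev embedding finishes the proof, since $l$ is arbitrary.
\end{proof}

\begin{lemma}\label{lem:embed}
Every $f\in C_c^\infty(B)$ has the form $f=F(\Phi_1,\dots,\Phi_{d+1})$ on $B$, with $F\in C_c^\infty(\R^{d+1})$.
\end{lemma}

\begin{proof}
We use separation of variables and the interlacing of the zeros of Bessel functions. Up to a sign and an orthogonal change of basis,
\[
\Phi_1=\varphi_0(|x|),\qquad(\Phi_2,\dots,\Phi_{d+1})=\varphi_1(|x|)\,x,
\]
where $\varphi_0,\varphi_1>0$ on $[0,1)$ and $\varphi_0(1)=0$. Integrating $(\rho^{d-1}\varphi_0')'=-\mu_1\rho^{d-1}\varphi_0$ shows that $\varphi_0'<0$ on $(0,1)$.

Thus $\Phi_1$ determines the radius and the other $d$ functions determine the direction. The differential of $(\Phi_1,\dots,\Phi_{d+1})$ is injective at the origin because $\varphi_1(0)>0$. Elsewhere, the kernel of $d\Phi_1$ consists of the tangential vectors, and the differential of $\varphi_1(|x|)x$ multiplies these by $\varphi_1(|x|)>0$. So this map is an injective immersion of $B$ into the half-space $\{y_1>0\}$. It is proper, because $\Phi_1$ vanishes on $\partial B$. Its image is therefore a closed embedded submanifold of the half-space. A compactly supported smooth function on such a submanifold has a compactly supported smooth extension.
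\end{proof}

\end{document}
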